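# A ONE-IDENTITY PROOF OF THE ASYMPTOTIC PROPERTIES OF THE WRAPPED CAUCHY KERNEL ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract**

We derive the mean integrated squared error (MISE) and the asymptotic normality of the wrapped Cauchy kernel density estimator from one elementary identity and the reproductive property of the kernel, without Fourier analysis. For an absolutely continuous density $f$ with square-integrable derivative, the MISE is $O(n^{-2/3})$ when the bandwidth $h$ has order $n^{-1/3}$. The bias constant stated by Tsuruta and Sagae (2017) is false in general, so we prove the corrected expansion, which is due to Tenreiro (2022). Asymptotic normality holds at every point where a bounded density is twice differentiable, provided that $nh\to\infty$ and $nh^3$ has a finite limit.

*Key Words and Phrases:* Circular data, Wrapped Cauchy kernel, Poisson kernel, Mean integrated squared error, Asymptotic normality.

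## 1. Introduction

A density on the circle can be estimated by averaging copies of a kernel centred at the observed angles. The wrapped Cauchy (WC) kernel with concentration $\rho$ is one choice, and $h=1-\rho^2$ serves as its bandwidth. Write $R(g)=\int g^2$. For densities with continuous $f''$, Tsuruta and Sagae (2017), cited below as TS, state in their Theorem 2 that the asymptotic MISE is

$$
\frac{h^2R(f'')}{16}+\frac{1}{\pi nh}. \tag{1}
$$

They deduce the rate $O(n^{-2/3})$. Their Theorem 3 states asymptotic normality for $h=cn^{-\alpha}$ with $\alpha>1/3$.

Ameijeiras-Alonso (2024) pointed out that the general formula of Di Marzio et al. (2009, 2011), on which (1) rests, does not apply to this kernel. The correct expansion has $R(f')/4$ in place of $R(f'')/16$. It was obtained by Tenreiro (2022, Theorem 3.2), which is the closest earlier work. We rely on the account of that proof in Klar et al. (2025, Section 2.1). Parseval's identity turns the integrated squared bias into a series, the limit of the series is found, and Parseval's identity for $f'$ identifies this limit. A pointwise central limit theorem needs further estimates of the bias and the variance.

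We obtain all of these from one lemma, whose proof consists of clearing the denominator of the kernel. The MISE is a second difference of a single function, plus a variance term, and the lemma expands that function. The same lemma gives the pointwise bias and variance.

Two statements of TS cannot be proved as printed, because they are false. Formula (1) is not in general the expansion of the MISE, and their Theorem 3 needs $\alpha<1$ wherever $f(\theta)>0$. Section 4 gives the counterexamples. With these two corrections we prove both theorems, including the rate, under weaker smoothness assumptions than those of TS.

The ingredients are classical. Factoring out $1-\cos u$ is a standard device for positive trigonometric operators (Korovkin (1960)), and the first-order error of the Poisson integral is well known (Butzer and Nessel (1971)). Expanding the squared error through differences of observations is familiar from cross-validation (Bowman (1984)). Our contribution is the short proof that results from combining them.

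## 2. The wrapped Cauchy kernel estimator

All functions of an angle are $2\pi$-periodic, and integrals without limits are over $[-\pi,\pi]$.

### 2.1. Definitions

**Definition 1** *(WC kernel).* For $t>0$ put $\rho=e^{-t}$, $h=1-\rho^2$ and

$$
K_t(u)=\frac1{2\pi}\,\frac{1-\rho^2}{1+\rho^2-2\rho\cos u}=\frac1{2\pi}\,\frac{\sinh t}{\cosh t-\cos u}.
$$

Thus $t=h/2+O(h^2)$ as $h\to0$.

**Definition 2** *(Estimator and MISE).* For independent observations $\Theta_1,\dots,\Theta_n$ with density $f$, put

$$
\hat f_h(\theta)=\frac1n\sum_{i=1}^nK_t(\theta-\Theta_i),\qquad \mathrm{MISE}[\hat f_h]=\mathrm E\int(\hat f_h-f)^2 .
$$

### 2.2. Basic properties

The kernel $K_t$ is the Cauchy density of scale $t$ wrapped onto the circle (Mardia and Jupp (1999, Section 3.5)). Scales of independent Cauchy variables add, so $K_t*K_t=K_{2t}$. This is the reproductive property. Since $K_t$ is even and is largest at $0$,

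$$
R(K_t)=K_{2t}(0)=\frac1{\pi h}-\frac1{2\pi},\qquad 0<K_t\le \frac{(1+\rho)^2}{2\pi h}\le\frac2{\pi h}. \tag{2}
$$

Clearing the denominator in Definition 1 gives the identity on which the proofs rest:

$$
(1-\cos u)K_t(u)=\frac{\sinh t}{2\pi}-(\cosh t-1)K_t(u). \tag{3}
$$

**Lemma 1.** *Let $\varphi$ be bounded and measurable, with $\varphi(u)=\varphi(0)+au^2/2+o(u^2)$ as $u\to0$. Put*

$$
A=\frac1{2\pi}\int\frac{\varphi(u)-\varphi(0)}{1-\cos u}\,du .
$$

*Then, as $t\to0$,*

(a) $\displaystyle\sup_u\big|K_t(u)\{\varphi(u)-\varphi(0)\}\big|=O(t)$,

(b) $\displaystyle\int K_t\varphi=\varphi(0)+At-\frac a2t^2+o(t^2)$.

The proof is in Appendix-A.

## 3. Asymptotic properties of the estimator

**Theorem 1** *(MISE). Let $f$ be absolutely continuous on the circle, with $R(f')<\infty$. Then, as $h\to0$,*

$$
\mathrm{MISE}[\hat f_h]=\frac{h^2R(f')}4+\frac1{\pi nh}+o(h^2)+O(n^{-1}), \tag{4}
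$$

*where the $o(h^2)$ term does not depend on $n$ and the $O(n^{-1})$ term is uniform in $h$.*

The proof is in Appendix-B.

For $h=cn^{-1/3}$ with $c>0$, (4) gives

$$
n^{2/3}\,\mathrm{MISE}[\hat f_h]\longrightarrow \frac{c^2R(f')}4+\frac1{\pi c},
$$

which is the rate $O(n^{-2/3})$ of TS. If $f$ is not uniform, the limit is smallest at $c=\{2/(\pi R(f'))\}^{1/3}$, where it equals $\frac34(2/\pi)^{2/3}R(f')^{1/3}$.

**Theorem 2** *(Asymptotic normality). Let $f$ be bounded, and twice differentiable at $\theta$. If $nh\to\infty$ and $nh^3\to\lambda\in[0,\infty)$, then*

$$
\sqrt{nh}\,\{\hat f_h(\theta)-f(\theta)\}\xrightarrow{d}N\big(\sqrt\lambda\,b(\theta),\,f(\theta)/\pi\big), \tag{5}
$$

*where*

$$
b(\theta)=\frac1{8\pi}\int\frac{f(\theta+u)+f(\theta-u)-2f(\theta)}{1-\cos u}\,du .
$$

*In particular, the limit is $N(0,f(\theta)/\pi)$ for $h=cn^{-\alpha}$ with $c>0$ and $1/3<\alpha<1$.*

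The proof is in Appendix-C. A normal law with variance zero means a point mass. The case $\lambda>0$ covers the optimal order $h\asymp n^{-1/3}$, which Theorem 3 of TS excludes.

## 4. Examples

**Example 1** *(The bias constant).* Integrating (3) gives $\int K_t(u)\cos u\,du=\rho$. For the cardioid density $f(\theta)=(1+\cos\theta)/(2\pi)$, the bias is therefore exactly $-(1-\rho)\cos\theta/(2\pi)$. Its integrated square is

$$
\frac{(1-\rho)^2}{4\pi}\sim\frac{h^2}{16\pi}.
$$

Here $R(f')=R(f'')=1/(4\pi)$. The value agrees with (4), whereas the first term of (1) is $h^2/(64\pi)$. In general the two leading terms coincide only when $R(f'')=4R(f')$.

Formula (1) does hold as a formal substitution. Multiplying (3) by $1+\cos u$ and integrating gives $\eta_2:=\int K_t(u)\sin^2u\,du=h/2$. By (2), the expression $\eta_2^2R(f'')/4+R(K_t)/n$, which TS call the AMISE, then equals (1) minus $1/(2\pi n)$. The example shows that this expression need not approximate the MISE to leading order.

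**Example 2** *(The range of $\alpha$).* Let $f$ be as in Theorem 2, and let $h=cn^{-\alpha}$ with $\alpha\ge1$. Since $\hat f_h\ge0$, the left side of (5) is at least $-\sqrt c\,f(\theta)$. It cannot converge to $N(0,f(\theta)/\pi)$ if $f(\theta)>0$. If $f(\theta)=0$, it is nonnegative and has mean $O(\sqrt{nh^3})\to0$ by (8) below, so it tends to $0$ in probability. Together with Theorem 2, this settles every $\alpha>1/3$.

## 5. Conclusion

Identity (3) and the reproductive property give both the MISE expansion (4) and the limit law (5), under the assumptions of Theorems 1 and 2 respectively. The Fourier computation of the integrated squared bias is itself short. The simplification here is that no Fourier expansion, Parseval identity or limit of a series is needed, and that one lemma replaces the separate estimates of the integrated bias, the pointwise bias and the pointwise variance.

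## 6. Appendix

### 6.1. Appendix-A

PROOF OF LEMMA 1. Put $q(u)=\{\varphi(u)-\varphi(0)\}/(1-\cos u)$, with $q(0)=a$. Then $q$ is bounded, and continuous at $0$. Both sides of (3) lie in $[0,\sinh t/(2\pi)]$, so multiplying (3) by $q$ gives (a). Integrating the same product gives

$$
\int K_t\varphi-\varphi(0)=A\sinh t-(\cosh t-1)\int K_tq .
$$

The probability density $K_t$ tends to $0$ uniformly outside each neighbourhood of $0$, so $\int K_tq\to a$. This proves (b). $\square$

### 6.2. Appendix-B

PROOF OF THEOREM 1. Let $g(u)=\int f(\theta+u)f(\theta)\,d\theta$ be the density of the difference of two independent observations, and put $F(t)=\int K_tg$. By the Cauchy–Schwarz inequality $0\le g\le g(0)=R(f)$, and hence $0\le F\le R(f)$.

The reproductive property gives $\int\hat f_h^2=n^{-2}\sum_{i,j}K_{2t}(\Theta_i-\Theta_j)$, and $\mathrm E\int\hat f_hf=F(t)$. Expanding the square therefore yields

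$$
\mathrm{MISE}[\hat f_h]=\{F(2t)-2F(t)+g(0)\}+\frac{K_{2t}(0)-F(2t)}n . \tag{6}
$$

By (2), the last term is $1/(\pi nh)+O(n^{-1})$, uniformly in $h$.

As $u\to0$, the quotient $\{f(\theta+u)-f(\theta)\}/u=\int_0^1f'(\theta+su)\,ds$ tends to $f'$ in $L^2$, because translation is continuous in $L^2$. Hence

$$
g(u)=g(0)-\frac12\int\{f(\theta+u)-f(\theta)\}^2d\theta=g(0)-\frac{R(f')}2u^2+o(u^2).
$$

Lemma 1(b), applied to $g$, gives

$$
F(t)=g(0)+At+\frac{R(f')}2t^2+o(t^2). \tag{7}
$$

The constant and linear terms of (7) cancel in the braces of (6). What remains is $R(f')t^2+o(t^2)=h^2R(f')/4+o(h^2)$. $\square$

### 6.3. Appendix-C

PROOF OF THEOREM 2. The assumptions imply $h\to0$. By Taylor's formula, Lemma 1 applies to $\varphi(u)=\{f(\theta+u)+f(\theta-u)\}/2$, with $a=f''(\theta)$ and $A=2b(\theta)$. Put $Y_i=K_t(\theta-\Theta_i)$. Since $K_t$ is even, part (b) gives

$$
\mathrm E\hat f_h(\theta)=\mathrm EY_1=\int K_t\varphi=f(\theta)+hb(\theta)+O(h^2). \tag{8}
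$$

Part (a) and (2) give

$$
\mathrm EY_1^2=f(\theta)R(K_t)+\int K_t\cdot K_t\{\varphi-\varphi(0)\}=\frac{f(\theta)}{\pi h}+O(1).
$$

The variables $X_i=\sqrt{h/n}\,Y_i$ are independent and have sum $\sqrt{nh}\,\hat f_h(\theta)$. Their variances add up to $h\,\mathrm{Var}\,Y_1\to f(\theta)/\pi$, and (2) gives $0\le X_i\le2/(\pi\sqrt{nh})\to0$.

By the Lindeberg–Feller theorem (van der Vaart (1998, Proposition 2.27)), if the independent summands in each row of a triangular array are bounded by constants tending to $0$, and their total variance tends to $\sigma^2\ge0$, then the centred row sum converges in law to $N(0,\sigma^2)$. Thus

$$
\sqrt{nh}\,\{\hat f_h(\theta)-\mathrm E\hat f_h(\theta)\}\xrightarrow{d}N(0,f(\theta)/\pi).
$$

By (8), $\sqrt{nh}\,\{\mathrm E\hat f_h(\theta)-f(\theta)\}\to\sqrt\lambda\,b(\theta)$, and (5) follows. $\square$

## References

Ameijeiras-Alonso, J. (2024). A reliable data-based smoothing parameter selection method for circular kernel estimation, *Statistics and Computing*, **34**, 73.

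Bowman, A. W. (1984). An alternative method of cross-validation for the smoothing of density estimates, *Biometrika*, **71**, 353-360.

Butzer, P. L. and Nessel, R. J. (1971). *Fourier Analysis and Approximation, Vol. I*, Birkhäuser.

Di Marzio, M., Panzera, A. and Taylor, C. C. (2009). Local polynomial regression for circular predictors, *Statistics & Probability Letters*, **79**, 2066-2075.

Di Marzio, M., Panzera, A. and Taylor, C. C. (2011). Kernel density estimation on the torus, *Journal of Statistical Planning and Inference*, **141**, 2156-2173.

Klar, B., Milošević, B. and Obradović, M. (2025). Nonparametric estimation on the circle based on Fejér polynomials, arXiv:2411.19138v2.

Korovkin, P. P. (1960). *Linear Operators and Approximation Theory*, Hindustan Publishing.

Mardia, K. V. and Jupp, P. E. (1999). *Directional Statistics*, Wiley.

Tenreiro, C. (2022). Kernel density estimation for circular data: a Fourier series-based plug-in approach for bandwidth selection, *Journal of Nonparametric Statistics*, **34**, doi:10.1080/10485252.2022.2057974.

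Tsuruta, Y. and Sagae, M. (2017). Asymptotic property of wrapped Cauchy kernel density estimation on the circle, *Bulletin of Informatics and Cybernetics*, **49**, 1-10.

van der Vaart, A. W. (1998). *Asymptotic Statistics*, Cambridge University Press.
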